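# Subset Sums via Noisy Parities: Hardness of Multidimensional Subset Sum Modulo 4, 8, 16, … from Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summation protocol S5 of Hartmann and West protects its clients by means of random subset sum instances over $\mathbb Z_{2^m}^d$, whose hardness is assumed. Lattice-based reductions cannot justify this assumption for a fixed word length $m$, because they need a growing modulus. We derive it from learning parity with noise (LPN) over $\mathbb F_2$. Fix $m\ge2$, let $\delta=1/(10m)$, and assume that LPN in dimension $k$ with noise rate $k^{-1+1/(9m)}$ is hard for polynomial-size circuits. We prove that the sum of a random half of $n$ random vectors is then pseudorandom for every polynomial $n\ge d+d^{1-\delta}$. For $n<d$ this is false. Hence, with an ideal mixnet and uniform noise vectors, S5 with two honest clients needs exactly $(1/2+o(1))d$ noise vectors per client. Under the same assumption, learning with errors modulo $2^m$ in dimension $r$ is hard with $r^{1+\delta}$ samples for every fixed error distribution that takes both even and odd values, including binary errors. We also obtain hardness of learning with rounding for fixed power-of-two moduli, and a quadratic pseudorandom generator over $\mathbb F_2$ with polynomial stretch.

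## 1 Introduction

Distributed statistics and federated learning both require a server to add vectors that it should not see individually. In the protocol S5 [HW19], each client masks its vector in $\mathbb Z_{2^m}^d$ with $K$ random vectors and sends the masks separately through a mixnet. If two clients are honest, the server sees $2K$ of their masks and does not know which half belongs to whom. Testing a guess about a client's data then amounts to solving a random multidimensional subset sum problem.

Is this problem hard? For $m=1$ it is essentially linear algebra. For $d=1$ and large $m$ it is the classical subset sum problem. Long vectors of machine words lie in between: the dimension grows, while the modulus is a fixed power of two. One might fear that linear algebra, applied to one bit position after another, solves these instances too.

**Previous work.** Hartmann and West argue, following Impagliazzo and Naor [IN96], that instances with $n=dm$ vectors are the hardest ones. This compares subset sum instances with each other and leaves their hardness as an assumption. Reductions from lattice problems [Ajt96, MP13] need a modulus that is polynomially large in the lattice dimension. We know of no earlier reduction from a standard assumption for any fixed $m\ge2$.

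**Contributions.** We give such a reduction. It starts from binary LPN with a low, inverse-polynomial noise rate. LPN has no notion of a small number, and the obvious way to lift it to modulus $2^m$ uses the coefficients $1,2,4,\dots,2^{m-1}$. A subset sum only has the coefficients $0$ and $1$. We show how to replace every large coefficient by a sparse pattern of ones, using only $o(d)$ additional vectors, which look random.

**Properties of the result.** Fix $m\ge 2$, let $\delta=1/(10m)$, and assume that LPN with noise rate $k^{-1+1/(9m)}$ is polynomially hard.

- Subset sums over $\mathbb Z_{2^m}^d$ are pseudorandom for every polynomial number $n\ge d+d^{1-\delta}$ of vectors. They are hard to invert if also $n\le dm$, which includes the instances of [HW19] (Theorem 1).
- With an ideal mixnet and uniform masks, S5 reveals nothing but the sum to efficient adversaries already for $K=(1/2+o(1))d$. This is a factor of about $m$ below the choice in [HW19], and no $K<d/2$ works for two honest clients (Theorem 2).

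Under a quasipolynomial version of the assumption with still lower noise, the first statement extends to $m\le c\log d/\log\log d$ for a constant $c>0$ and $n\ge d+2d/\log d$.

**Application to learning with errors.** Subset sum is the dual form of learning with errors (LWE) with binary errors. For fixed $m$ and under the same assumption, we classify all fixed error distributions modulo $2^m$: decisional LWE in dimension $r$ with $r^{1+\delta}$ samples is hard if and only if the parity of the error is not constant (Theorem 3).

**Organization of the paper.** Sec. 2 discusses related work and Sec. 3 defines the problem. We describe the reduction in Sec. 4 and prove the hardness guarantee in Sec. 5. Secs. 6 and 7 contain the applications, Sec. 8 the limitations and Sec. 9 a summary. Two standard steps are proved in the appendices.

## 2 Related Work

There are two lines of work on summation from shuffled shares. The statistical one begins with Ishai et al. [IKOS06] and was sharpened for many honest clients in [BBGN20, GMPV20]. With two honest clients it needs $\Omega(dm)$ shares. In the computational one, Gascón et al. [GIK+24] improve on statistical parameters under LPN, and further under conjectures about a new decoding problem. To our knowledge, their reductions do not cover two honest clients over $\mathbb Z_{2^m}$.

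The closest hardness result is that of Micciancio and Peikert [MP13]. From worst-case lattice assumptions, they show that LWE with binary errors in dimension $r$ is hard with $r(1+\Omega(1/\log r))$ samples, for sufficiently large polynomial moduli. In our notation this takes $n=\Omega(d\log d)$ vectors. Our result needs only $n=(1+o(1))d$, or equivalently allows polynomially more samples than the dimension. It concerns smaller moduli and a different assumption, so it does not subsume theirs. Some bound on the number of samples is to be expected: over prime fields, linearization breaks binary errors with quadratically many samples [AG11].

Liu et al. [LWYY24] relate LPN over $\mathbb Z_{2^m}$ to binary LPN. Their noise entries range over the whole ring, whereas our task is to confine them to $\{0,1\}$. They also reduce to regular noise, and our preprocessing is a crude reduction of that kind.

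We use several known ideas. Hiding a sparse linear relation in a random-looking matrix goes back to Alekhnovich [Ale03]. The search-to-decision step and the duality between subset sum and LWE follow [IN96, MM11]. Rewriting multiples of a vector as sums with smaller coefficients also appears in algorithms for instances with very many vectors; see [KOW25] and the references there. Our contribution is the lifting step of Secs. 4.2 and 5.2.

## 3 Problem Definition

All parameters are functions of the dimension $d$, and all vectors have length $d^{O(1)}$. A randomized circuit is *efficient* if it has size $d^{O(m)}$. A quantity is *negligible* if it is $d^{-\omega(m)}$. For fixed $m$ these are the usual notions. Logarithms are binary, $\mathbf 1_p$ is the unit vector at position $p$, and the *weight* of a vector in $\mathbb N^n$ is the sum of its entries.

**Definition 1.** Let $X\in\mathbb Z^n$ be a random vector. Let $A\in\mathbb Z_q^{d\times n}$ and $u\in\mathbb Z_q^d$ be uniform, with $X,A,u$ independent.

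- $X$ is *pseudorandom modulo $q$* if every efficient circuit has negligible advantage in distinguishing $(A,AX)$ from $(A,u)$.
- $X$ is *hidden modulo $q$* if every efficient circuit, given $(A,AX)$, outputs $X$ with negligible probability.

**Goal.** Let $U_{n,K}$ be uniform among the vectors of weight $K$ in $\{0,1\}^n$. We want to show that it is pseudorandom modulo $2^m$. The instances of S5 have $n=2K$. We cannot hope for $n<d$: modulo 2, the vector $AX$ always lies in the column span of $A$, while $u$ does so with probability at most $2^{n-d}$.

**Assumption.** An LPN instance [BFKL93] with dimension $k$, $M$ samples and noise rate $\eta$ is a pair $(G,Gt+e)$. Here $G\in\mathbb F_2^{M\times k}$ and $t\in\mathbb F_2^k$ are uniform, and the entries of $e$ are independently $1$ with probability $\eta$. The task is to find $t$.

**Definition 2.** LPN with noise rate $\eta(k)$ is *polynomially hard* if, with $M=k^2$, no circuits of size $k^{O(1)}$ succeed with probability $k^{-O(1)}$ for infinitely many $k$. It is *quasipolynomially hard* if the same holds for size $k^{O(\log k)}$ and probability $k^{-O(\log k)}$.

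At the noise rates we use, the best known attacks take time exponential in $\eta k$. Low-noise assumptions of this kind are common in secure computation [BCGI18, LWYY24].

The two notions of Definition 1 are connected by the following lemma, proved in Appendix B.

**Lemma 1** (cf. [IN96, MM11]). *Let $1\le j\le m$. If $X\in\{0,1\}^n$ is hidden modulo $2^j$, then it is pseudorandom modulo $2^j$.*

## 4 Proposed Reduction: Lifting One Bit at a Time

Throughout Secs. 4 and 5, let $m\ge2$ and $M=d+k$. We work with integers $k\le d$ and $w\ge2$ and a rate $\eta$ such that

$$w\ge 2(\eta M)^2,\qquad (3mw)^{2m}\le d. \tag{1}$$

We also make the following hypothesis.

> **(H)** Efficient circuits solve LPN with dimension $k$, $M$ samples and noise rate $\eta$ only with negligible probability.

The parameters are chosen in Sec. 5.4.

### 4.1 Preprocessing

Let $\ell$ be the least multiple of $w^m$ with $\ell\ge M/w+2$. By (1) we have $2w^{m+2}\le d$, and so

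$$d\le w\ell\le M+2w^{m+1}\le M+d/w\le 3d. \tag{2}$$

Arrange $w\ell$ coordinates in $w$ blocks of length $\ell$. The *regular vector* has a single one in each block:

$$R=\sum_{i=1}^w\mathbf 1_{(i,\sigma_i)},\qquad \sigma_1,\dots,\sigma_w\in[\ell]\text{ independent and uniform}.$$

**Lemma 2.** *Under (1) and (H), $R$ is pseudorandom modulo 2.*

The proof is in Appendix A.

### 4.2 Construction

**Main idea.** Let $Q=2^j$, and suppose that a sparse vector $Y$ is pseudorandom modulo $Q$. Adding $QR$ to it would mask the next bit as well. We want to imitate each entry of $QR$ with zeros and ones.

Consider $Q=2$, and arrange some coordinates in a $w\times w$ grid. The row and the column through a cell $\sigma$ satisfy

$$\text{row}+\text{column}-2\cdot\mathbf 1_\sigma\in\{0,1\}^{w\times w}.$$

Suppose the matrix had an extra column for each grid line that cancels the sum along that line. A subset sum could then produce $-2$ times any of the $w^2$ original columns, at the price of only $2w$ new ones. These new columns would not be random, so we will disguise them with copies of $Y$.

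**Higher powers of two.** For general $Q$ we use a grid of dimension $j+1$.

**Lemma 3.** *Let $1\le j<m$. There are maps $L_0,\dots,L_j:[\ell]\to[\ell/w]$ and vectors $f_{a,L}\in\mathbb Z^\ell$, for $0\le a\le j$ and $L\in[\ell/w]$, such that for every $\sigma\in[\ell]$ the vector*

$$p_\sigma=(-2)^j\,\mathbf 1_\sigma+\sum_{a=0}^j f_{a,L_a(\sigma)} \tag{3}$$

*lies in $\{0,1\}^\ell$ and has weight at most $(j+1)w^j$.*

*Proof.* Partition $[\ell]$ into copies of the grid $[w]^{j+1}$, with axes $0,\dots,j$. There are $\ell/w$ lines parallel to axis $a$. Let $L_a(\sigma)$ be the one through $\sigma$.

Let $p_\sigma$ vanish outside the grid containing $\sigma$. For a point $v$ of that grid, let $\beta_a\in\{0,1\}$ indicate whether $v$ and $\sigma$ agree in coordinate $a$, and put $p_\sigma(v)=\beta_0\oplus\dots\oplus\beta_j$. A point in the support agrees with $\sigma$ in some coordinate, which gives the weight bound. Over the integers,

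$$p_\sigma(v)=\frac{1-\prod_a(1-2\beta_a)}2=\sum_{\emptyset\ne I\subseteq\{0,\dots,j\}}(-2)^{|I|-1}\prod_{a\in I}\beta_a .$$

The full set $I$ contributes $(-2)^j\mathbf 1_\sigma(v)$. Group the other sets by the least index $a$ that they omit. The sum of group $a$, as a vector indexed by $v$, does not depend on coordinate $a$ of $\sigma$. It therefore depends only on $L_a(\sigma)$, and we call it $f_{a,L_a(\sigma)}$. ∎

**The lifted vector.** Let $1\le j<m$, and let $Y\in\mathbb N^{n'}$ be a random vector with $n'\ge w\ell$. We view its first $w\ell$ coordinates as the blocks of Sec. 4.1. A *shuffled copy* of $Y$ is an independent sample of $Y$ whose coordinates are permuted uniformly.

We add one new coordinate for every triple

$$g=(i,a,L)\in[w]\times\{0,\dots,j\}\times[\ell/w].$$

There are $h=(j+1)\ell$ triples. Let $f_g$ be the vector $f_{a,L}$ placed in block $i$, and let $p_{i,\sigma}$ be the vector $p_\sigma$ placed in block $i$.

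Draw $\sigma_1,\dots,\sigma_w$ as in $R$, and draw a shuffled copy $y_g$ of $Y$ for every triple. Call the triples $(i,a,L_a(\sigma_i))$ *active*. Thus each pair $(i,a)$ has exactly one active triple. The *lift* of $Y$ at level $j$ is

$$X=\sum_{i=1}^w p_{i,\sigma_i}+\sum_{g\text{ active}}(y_g+\mathbf 1_g)\ \in\mathbb N^{n'+h}. \tag{4}$$

We set $X_1=R$ and let $X_{j+1}$ be the lift of $X_j$ at level $j$.

### 4.3 Length and Weight

The terms of (4) may overlap, so a lift need not be a 0/1 vector. It is, however, sparse enough that it often is one.

**Lemma 4.** *Under (1), $X_m$ has length at most $d+k+3m^2d/w$ and weight at most $\sqrt d$. It is a 0/1 vector with probability at least $1/2$.*

*Proof.* By (2), the length is

$$w\ell+\sum_{j=1}^{m-1}(j+1)\ell\le M+\frac dw+(m^2-1)\frac{3d}w\le M+\frac{3m^2d}w .$$

Put $W_j=(3mw)^j$ and $\operatorname{col}(x)=\sum_p x_p(x_p-1)$. We show by induction that $X_j$ always has weight at most $W_j$ and that $\mathbb E\operatorname{col}(X_j)\le W_j^2/d$. This is clear for $j=1$.

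For the step, condition on $\sigma_1,\dots,\sigma_w$. Then $X_{j+1}$ is a sum of independent pieces. One piece is the fixed 0/1 vector $\sum_i p_{i,\sigma_i}+\sum_{g\text{ active}}\mathbf 1_g$, of weight at most $wm(w^j+1)$. The others are at most $wm$ shuffled copies of $X_j$. The weight bounds of the pieces add up to at most $wm(w^j+1+W_j)\le W_{j+1}$.

For any vectors $x^{(\nu)}$,

$$\operatorname{col}\Big(\sum_\nu x^{(\nu)}\Big)=\sum_\nu\operatorname{col}(x^{(\nu)})+\sum_{\nu\ne\nu'}\langle x^{(\nu)},x^{(\nu')}\rangle .$$

Of any two pieces, at least one is a shuffled copy, and each entry of that copy has expectation at most $W_j/d$. Hence their expected inner product is at most the product of their weight bounds divided by $d$. Together with the induction hypothesis this gives $\mathbb E\operatorname{col}(X_{j+1})\le W_{j+1}^2/d$.

Finally, $W_m\le\sqrt d$ by (1), so $\mathbb E\operatorname{col}(X_m)\le1$. A vector in $\mathbb N^n$ with an entry above $1$ has $\operatorname{col}\ge2$, and Markov's inequality finishes the proof. ∎

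### 4.4 The Reduction in a Nutshell

LPN makes the regular vector pseudorandom modulo 2. We lift it $m-1$ times. Each lift adds few coordinates, keeps the vector sparse and, as we show next, doubles the modulus. The result is a 0/1 vector at least half of the time. Flipping and permuting its coordinates turns it into a uniformly random subset of the desired size.

## 5 Hardness Guarantee

### 5.1 Overview

**Theorem 1.** *Let $n\le d^{O(1)}$ and $\sqrt d\le K\le n-\sqrt d$. Assume one of the following.*

*(a) The word length $m\ge2$ is fixed, LPN with noise rate $k^{-1+1/(9m)}$ is polynomially hard, and $n\ge d+d^{1-1/(10m)}$.*

*(b) For some constant $C>0$, LPN with noise rate $(\log k)^C/k$ is quasipolynomially hard, $2\le m\le\frac{\log d}{(4C+10)\log\log d}$, and $n\ge d+2d/\log d$.*

*Then $U_{n,K}$ is pseudorandom modulo $2^m$. If moreover $n\le dm$, then an efficient circuit that is given $(A,b)=(A,AU_{n,K})$ finds any $x\in\{0,1\}^n$ of weight $K$ with $Ax=b$ only with negligible probability.*

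**Intuition.** For $n=(1+o(1))d$ there are at most $2^{(1+o(1))d}$ subset sums in a group of size $2^{dm}$. The theorem says that a random one of them nevertheless looks like a random group element. Linear algebra modulo 2 thus determines the hardness threshold up to a factor of $1+o(1)$, and the higher bits do not move it.

We first analyze the lift (Sec. 5.2), then pass to uniform subsets (Sec. 5.3), and finally choose the parameters (Sec. 5.4).

### 5.2 Lifting Doubles the Modulus

**Lemma 5.** *Let $Q=2^j$, and let $X$ be the lift of $Y$ at level $j$. Suppose a circuit of size $S$ has advantage $\alpha$ against the pseudorandomness of $X$ modulo $2Q$. Then a circuit of size $S+d^{O(1)}$ has advantage at least $\alpha/(2h+2)$ against $Y$ modulo $Q$ or against $R$ modulo 2.*

*Proof.* Arithmetic is modulo $2Q$ unless stated otherwise. Write $A=[B\mid V]$, where $B$ has $n'$ columns and $V$ has one column $V_g$ for each triple. In all experiments below, $B$ is uniform.

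*Replacement rule.* Suppose an experiment contains a vector

$$Q\tau\pm By+v,$$

where $\tau\in\{0,1\}^d$ is uniform, $y$ is a shuffled copy of $Y$, and $\tau$ and $y$ are independent of all other choices and used nowhere else. Then detecting the replacement of this vector by a uniform one breaks $Y$ modulo $Q$ with the same advantage.

Indeed, take a challenge $(B',b)$ for $Y$ modulo $Q$ and permute the columns of $B'$ at random. Extend the result to $B$ with uniform top bits, and run the experiment with $Q\tau\pm b+v$ in place of the vector. Because of the term $Q\tau$, only $b\bmod Q$ affects the distribution. A real challenge gives the original experiment, and a uniform challenge gives the modified one.

*Experiment 0.* The matrix $V$ is uniform, and the output is $(A,AX)$.

*Experiment 1.* Draw a uniform $\tau_g\in\{0,1\}^d$ for each triple, and one further shuffled copy $z_{i,a}$ of $Y$ for each pair $(i,a)$. Using the same $y_g$ as in (4), set

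$$V_g=Q\tau_g+B\,(z_{i,a}-y_g-f_g),\qquad g=(i,a,L). \tag{5}$$

The output is again $(A,AX)$.

We pass from Experiment 1 to Experiment 0 by $h$ replacements. Condition on $\sigma_1,\dots,\sigma_w$, which determines the active triples.

- If $g$ is not active, then $y_g$ does not occur in $X$. So $y_g$ and $\tau_g$ are used only to form $V_g$, and the rule replaces $V_g$ by a uniform vector. We do this for all inactive triples first.
- After that, each $z_{i,a}$ occurs only in the column of the unique active triple $g$ of the pair $(i,a)$. It does not occur in $X$. The rule, applied to $z_{i,a}$ and $\tau_g$, replaces this column too.

Next we compute the output of Experiment 1. Let $z=\sum_{i,a}z_{i,a}$, and let $B_{i,\sigma}$ be column $(i,\sigma)$ of $B$. By (4) and (5), the terms $By_g$ cancel:

$$AX=Bz+B\Big(\sum_i p_{i,\sigma_i}-\sum_{g\text{ active}}f_g\Big)+Q\sum_{g\text{ active}}\tau_g .$$

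By (3) and $(-2)^j\equiv Q$, the middle term equals $Q\sum_iB_{i,\sigma_i}$. Define $T\in\mathbb F_2^{d\times w\ell}$ by its columns

$$T_{i,\sigma}=B_{i,\sigma}+\sum_{a=0}^j\tau_{(i,a,L_a(\sigma))}\pmod 2. \tag{6}$$

Then

$$AX=Bz+Q\cdot(TR\bmod 2).$$

*Experiment 2.* The matrix is as in Experiment 1, and the output is $(A,Bz+Qu)$ for a fresh uniform $u\in\{0,1\}^d$.

Distinguishing Experiments 1 and 2 breaks $R$ modulo 2. Given a challenge $(T,b)$, draw all $\tau_g$, $y_g$ and $z_{i,a}$. Solve (6) for the lowest bits of the first $w\ell$ columns of $B$, and choose all other bits of $B$ uniformly. Since $T$ is uniform, $B$ is uniform and independent of the $\tau_g$. Form $V$ by (5) and output $(A,Bz+Qb)$. None of this requires knowledge of $\sigma_1,\dots,\sigma_w$. We obtain Experiment 1 if $b=TR$, and Experiment 2 if $b$ is uniform.

*Experiment 3.* The matrix $A$ and the output vector are independent and uniform.

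In Experiment 2, every pair $y_g,\tau_g$ is used only to form $V_g$. So $h$ replacements make $V$ uniform. After that, $z_{1,0}$ and $u$ occur only in $Bz+Qu$, and one more replacement gives Experiment 3.

We have connected Experiments 0 and 3 by $2h+2$ steps, so one step is detected with advantage at least $\alpha/(2h+2)$. By averaging, the random choices of the corresponding reduction can be fixed and wired into the circuit. What remains is matrix arithmetic of size $d^{O(1)}$. ∎

**Corollary 1.** *Under (1) and (H), $X_m$ is pseudorandom modulo $2^m$.*

*Proof.* At every level, $2h+2\le 6md+2\le d^2$. Starting from a distinguisher for $X_m$ of size $S$ and advantage $\alpha$, apply Lemma 5 at most $m-1$ times. This gives a distinguisher for $R=X_1$ modulo 2 of size $S+m\,d^{O(1)}$ and advantage at least $\alpha d^{-2m}$. By Lemma 2, $\alpha$ is negligible whenever $S\le d^{O(m)}$. ∎

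### 5.3 From Sparse Vectors to Uniform Subsets

**Lemma 6.** *Assume (1) and (H). Let $d+k+3m^2d/w\le n\le d^{O(1)}$ and $\sqrt d\le K\le n-\sqrt d$. Then $U_{n,K}$ is hidden modulo $2^m$.*

*Proof.* By Lemma 4 we can pad $X_m$ with zeros to length $n$. It stays pseudorandom, since a reduction can append uniform columns. Suppose an efficient circuit recovers $U_{n,K}$ with probability $\alpha$. We test a challenge $(A,b)$ for $X_m$ as follows.

1. Choose $i\in\{0,\dots,n\}$ uniformly. Let $v$ be the indicator vector of the first $i$ coordinates, and let $D$ be the diagonal matrix with entries $1-2v_p$.
2. Put $A'=AD$ and $b'=b+A'v$.
3. Run the circuit on $(A',b')$ with the columns permuted uniformly, and undo the permutation on its answer $x\in\{0,1\}^n$.
4. Accept if $x\oplus v$ has weight at most $\sqrt d$ and $A(x\oplus v)=b$.

If $b$ is uniform, the test accepts with probability at most $(n+1)^{\sqrt d}\,2^{-dm}$, which is negligible.

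Now let $b=Ae$ for a fixed $e\in\{0,1\}^n$ of weight at most $\sqrt d$. Since $D^2=I$,

$$b'=A'(De+v)=A'(e\oplus v).$$

As $i$ runs from $0$ to $n$, the weight of $e\oplus v$ moves in steps of $\pm1$ from at most $\sqrt d$ to at least $n-\sqrt d$. It therefore equals $K$ for some $i$. For this $i$, the permuted instance consists of a uniform matrix and its product with an independent sample of $U_{n,K}$. The test then accepts with probability at least $\alpha$.

By Lemma 4, $X_m$ is such a vector $e$ with probability at least $1/2$. So the test accepts $(A,AX_m)$ with probability at least $\alpha/(2n+2)$. By Corollary 1, $\alpha$ is negligible. ∎

### 5.4 Proof of Theorem 1

**Parameters for (a).** Put $\theta=1/(9m)$ and

$$k=\lceil d^{1-\theta}\rceil,\qquad \eta=k^{-1+\theta},\qquad w=\lceil 8d^{4\theta}\rceil .$$

Then $\eta M\le2d^{1-(1-\theta)^2}\le 2d^{2\theta}$ and $(3mw)^{2m}=O(d^{8/9})$, so (1) holds for large $d$. Moreover, $k+3m^2d/w=O(d^{1-\theta})$, which is eventually below $d^{1-1/(10m)}$.

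**Parameters for (b).** Put

$$k=\lceil d/\log d\rceil,\qquad \eta=(\log k)^C/k,\qquad w=\lceil 8(\log d)^{2C+3}\rceil .$$

For large $d$ we have $\eta M\le2(\log d)^{C+1}$ and $\log(3mw)\le(2C+5)\log\log d$, so (1) holds. Since $m\le\log d$, we also have $k+3m^2d/w\le2d/\log d$ and $d^{O(m)}\le k^{O(\log k)}$.

**Pseudorandomness.** In both cases $M\le k^2$ for large $d$, so the LPN assumption implies (H). By Lemma 6, $U_{n,K}$ is hidden. By Lemma 1, it is pseudorandom.

**Inversion.** Let $n\le dm$, and suppose an efficient circuit finds some solution of weight $K$ with probability $\alpha$. Two distinct 0/1 vectors differ by $\pm1$ in some entry, so they have the same image under $A$ with probability $2^{-dm}$. The expected number of solutions other than the planted one is therefore at most $1$. With probability at least $\alpha/2$, the circuit succeeds and there are at most $2/\alpha$ other solutions.

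Given $(A,b)$, the planted vector is uniform among the solutions of weight $K$. The circuit thus outputs it with probability at least $(\alpha/2)/(1+2/\alpha)\ge\alpha^2/6$. As $U_{n,K}$ is hidden, $\alpha$ is negligible. ∎

## 6 Privacy Guarantee for S5

In S5, client $i$ holds $s_i\in\mathbb Z_{2^m}^d$ and draws independent uniform masks $r_{i1},\dots,r_{iK}$. It sends $s_i+r_{i1}+\dots+r_{iK}$ and the $K$ negated masks through an ideal mixnet. The server may know which messages are masks, and it can discard the messages of the clients it colludes with. Its view thus consists of the honest clients' masked summands and the multiset of their masks.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold with $n=2K$, and let the number of honest clients be at least two and at most $d^{O(1)}$. Then any two tuples of honest inputs with the same sum give views that efficient circuits distinguish only with negligible advantage. If instead $K<d/2$ and there are two honest clients, then two such tuples can be efficiently distinguished with advantage at least $1/2$.*

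*Proof.* First let there be two honest clients. List their $2K$ masks in random order as the columns of $A$, and let $x$ mark those of client 1. Then $A$ is uniform and $x$ is an independent sample of $U_{2K,K}$. The first masked summand is $s_1+Ax$. The second is determined by the first, by $A$ and by $s_1+s_2$. By Theorem 1 we may replace $Ax$ by a uniform vector, after which the view depends only on $s_1+s_2$.

With more honest clients, two tuples with the same sum are connected by polynomially many steps, each of which changes two inputs and preserves their sum. In each step, a reduction generates the messages of the other clients and shuffles them in.

For the second claim, compare the inputs $(0,0)$ and $(v,-v)$, where $v$ is a unit vector. Test whether a masked summand lies in the span of the masks modulo 2. For the first pair it always does. For the second it does only if $v$ lies in that span, which has probability at most $2^{2K-d}\le1/2$. ∎

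## 7 Subset Sums and Learning with Errors

Decisional LWE [Reg05] with modulus $q$, dimension $r$, $n$ samples and error distribution $\chi$ asks to distinguish $(G,Gt+e)$ from a uniform pair. Here $G\in\mathbb Z_q^{n\times r}$ and $t\in\mathbb Z_q^r$ are uniform, and $e\sim\chi^n$.

**Theorem 3.** *Fix $m\ge2$ and a distribution $\chi$ on $\mathbb Z_{2^m}$, and let $\delta=1/(10m)$. Assume that LPN with noise rate $k^{-1+1/(9m)}$ is polynomially hard. Then decisional LWE modulo $2^m$ with $n=\lfloor r^{1+\delta}\rfloor$ samples is hard for polynomial-size circuits if and only if $\chi$ gives positive probability to both an even and an odd value.*

*Proof.* If the parity of the error is constant, subtract it and test membership in the column span of $G$ modulo 2.

Otherwise, put $d=n-r$. For large $r$ we have $d+d^{1-\delta}\le n\le 2d$. Sample each error as

$$e_p=c_p+(c'_p-c_p)\,x_p ,$$

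where $c_p$ is drawn from $\chi$ conditioned on being even, $c'_p$ is drawn from $\chi$ conditioned on being odd, and $x_p$ is an independent bit that is $1$ with probability $\Pr[\chi\text{ is odd}]$.

Conditioned on its weight $K$, the vector $x$ is distributed as $U_{n,K}$. The weight lies in $[\sqrt d,n-\sqrt d]$ except with exponentially small probability. So $x$ is pseudorandom by Theorem 1. The diagonal matrix $D$ with entries $c'_p-c_p$ is invertible, because these entries are odd. The map

$$(A,b)\mapsto(A',\,b+A'c),\qquad A'=AD^{-1},$$

sends $(A,Ax)$ to $(A',A'e)$ and uniform pairs to uniform pairs. Hence $e$ is pseudorandom modulo $2^m$.

It remains to dualize. Except with probability $2^{-r}$, the matrix $A$ has rank $d$ modulo 2. Then $A$ is surjective and its kernel is free of rank $r$. Given $(A,b)$, use Gaussian elimination with odd pivots to sample a uniform basis $G$ of the kernel and a uniform solution $v$ of $Av=b$. If $b=Ae$, then $v=Gt+e$ with $t$ uniform. If $b$ is uniform, then $v$ is uniform and independent of $G$.

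The distribution of $G$ is invariant under $\mathrm{GL}_n(\mathbb Z_{2^m})$. So $G$ is uniform among the matrices of rank $r$ modulo 2, and hence within statistical distance $2^{-d}$ of uniform. ∎

A rejection step due to Bogdanov et al. [BGM+16] carries this over to learning with rounding.

**Corollary 2.** *Under the assumption of Theorem 3, let $1\le j<m$. For a uniform secret $t\in\mathbb Z_{2^m}^r$, consider samples consisting of a uniform $g\in\mathbb Z_{2^m}^r$ and the top $m-j$ bits of $\langle g,t\rangle$. Then $\lfloor r^{1+\delta}/2^{j+1}\rfloor$ samples are computationally indistinguishable from uniform.*

*In particular, if LPN with noise rate $k^{-17/18}$ is polynomially hard, then there is a pseudorandom generator with public random coefficients that maps $2r$ bits to $\lfloor r^{1.05}/4\rfloor$ bits and has degree two over $\mathbb F_2$.*

*Proof.* Apply Theorem 3 with $\chi$ uniform on $\{0,\dots,2^j-1\}$. Keep the samples $(g,b)$ in which the lowest $j$ bits of $b$ are all ones. For any $g$ and $t$, exactly one error value has this effect, and adding it causes no carry. So the retained $g$ are uniform, and the top bits of $b$ are those of $\langle g,t\rangle$. For uniform samples the retained top bits are uniform. Each sample is kept independently with probability $2^{-j}$, so enough remain except with exponentially small probability.

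For the generator take $m=2$ and $j=1$. Write $g=g'+2g''$ and $t=t'+2t''$ with 0/1 vectors. The second bit of an integer $N$ is $\binom N2\bmod2$, so the top bit of $\langle g,t\rangle$ is

$$\sum_{p<p'}g'_p\,g'_{p'}\,t'_p\,t'_{p'}+\langle g',t''\rangle+\langle g'',t'\rangle\pmod 2 .$$

This is quadratic in the seed $(t',t'')$. ∎

## 8 Limitations

Our assumption is stronger than LPN with constant noise or with noise rate $k^{-1/2}$, and it becomes stronger as $m$ grows. The guarantee is asymptotic. For $m=32$, condition (1) requires dimensions far beyond practical ones, so we do not certify the parameters used in the experiments of [HW19]. We also do not prove exponential hardness, or that the exponent $1/(10m)$ is optimal. Odd moduli, and word lengths of larger order than $\log d/\log\log d$, are not covered.

Theorem 2 treats the masks as independent and uniform. It makes no claim about a particular generator that expands public seeds into masks. Its lower bound concerns S5 only, and not other summation protocols.

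## 9 Conclusion

Under low-noise binary LPN, random subset sums over $\mathbb Z_{2^m}^d$ are pseudorandom for every fixed $m\ge2$ as soon as the number of vectors slightly exceeds the dimension. This places the hardness assumption of S5 on an established problem and determines, to first order, how many masks the idealized protocol needs. Under the same assumption, LWE with a fixed power-of-two modulus and $r^{1+\delta}$ samples is hard for every fixed error distribution that Gaussian elimination modulo 2 does not already break.

## Appendix A: Preprocessing

We prove Lemma 2. By Lemma 1, it suffices to show that $R$ is hidden modulo 2. Suppose an efficient circuit recovers $R$ with probability $\alpha$.

**Recovering LPN noise from a syndrome.** Let $P\in\mathbb F_2^{d\times M}$ be uniform, and let $e$ be LPN noise of rate $\eta$. We recover $e$ from $(P,Pe)$ with probability at least $\alpha/2$.

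Split the columns of $P$ into $w$ groups of size at most $\lceil M/w\rceil\le\ell-1$. Call $e$ *good* if it has at most a single one in each group. By (1), $e$ fails to be good with probability at most

$$w\binom{\lceil M/w\rceil}{2}\eta^2\le\frac{(\eta M)^2}{w}\le\frac12 .$$

Extend group $i$ to $\ell$ columns by appending one zero column and fresh uniform columns. Add the same uniform vector $o_i$ to all $\ell$ columns, which makes them independent and uniform. Then permute them uniformly. Call the resulting matrix $T$.

For a good $e$, the vector $Pe+\sum_io_i$ is a sum of exactly one column from each group of $T$. This is the image of the column selected by $e$ if there is one, and the image of the zero column otherwise. The positions of these columns are uniform, independent of each other and independent of $T$. So for every good $e$ we have produced a sample of $(T,TR)$, and $R$ determines $e$.

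**Solving LPN.** Given $(G,Gt+e)$, the matrix $G$ has rank $k$ except with probability $2^{-d}$. Choose $P$ uniformly among the matrices of rank $d$ with $PG=0$. By symmetry, $P$ is uniform among all matrices of rank $d$, and hence within statistical distance $2^{-k}$ of uniform. We know $P(Gt+e)=Pe$, and once $e$ is found, linear algebra gives $t$.

We thus solve LPN with probability at least $\alpha/2-2^{-k}-2^{-d}$. Guessing $t$ succeeds with probability $2^{-k}\ge 2^{-d}$, so both error terms are negligible by (H). Therefore $\alpha$ is negligible. ∎

## Appendix B: Proof of Lemma 1

We use the Goldreich–Levin theorem [GL89] in the following form. Let $X\in\{0,1\}^n$ and $Z$ be jointly distributed, and let $\rho\in\{0,1\}^n$ be uniform and independent of both. If a circuit of size $S$ computes $\langle\rho,X\rangle\bmod2$ from $(Z,\rho)$ with probability at least $1/2+\gamma$, then a circuit of size $(Sn/\gamma)^{O(1)}$ computes $X$ from $Z$ with probability at least $(\gamma/n)^{O(1)}$.

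Suppose an efficient circuit distinguishes $(A,AX)$ from uniform modulo $2^j$ with advantage $\alpha$. Order the $dj$ bits of $AX$ by increasing significance, breaking ties by row. By the next-bit hybrid argument [Yao82], an efficient circuit predicts one of these bits from $A$ and the preceding bits with probability at least $1/2+\alpha/(dj)$. Say this is the bit of value $2^a$ in row $i$.

Given $Z=(A,b)$ with $b=AX$, and given $\rho$, form $A'$ by adding $2^a\rho$ to row $i$ of $A$. Then $A'$ is uniform and independent of $X$, and

$$A'X=b+2^a\langle\rho,X\rangle\,\mathbf 1_i .$$

All preceding bits of $A'X$ equal those of $b$. The bit to be predicted equals the corresponding bit of $b$ plus $\langle\rho,X\rangle$ modulo 2. So we run the predictor on $A'$ and the preceding bits of $b$, and add the corresponding bit of $b$ to its answer. This gives $\langle\rho,X\rangle\bmod 2$ with probability at least $1/2+\alpha/(dj)$. If $\alpha$ were not negligible, the Goldreich–Levin theorem would show that $X$ is not hidden. ∎
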